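# Optimal Prior Constraints for Robust Bayes Estimation in Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust Bayes analysis bounds an estimate over all priors that satisfy $m$ linear constraints. We determine how tight these bounds can be for the best choice of constraints. The model is a one-parameter exponential family with natural parameter in $[a,b]$ and sufficient statistic in a range of length $N$. For binomial sampling, $N$ is the number of trials and every outcome is included. Put $A=(b-a)N$.

If $N\to\infty$ and $m/\sqrt A\to c\in(0,\infty)$, the smallest worst-case ratio of marginal likelihoods converges to an explicit ratio of theta functions. For a nonconstant analytic function of the parameter, the smallest worst-case range of Bayes estimates has exact order $\exp(-\pi^2m^2/(2A))$ when $m=O(A^{2/3})$. Explicit constraints attain both results. Thus order $\sqrt N$ constraints are necessary and sufficient for a fixed small range. For the binomial model we prove that power moments have a sharp threshold proportional to $N$. We also treat typical data under uniform local asymptotic normality with a tail condition, and give bounds for several parameters.

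## 1 Introduction

Reliability data for safety equipment are often scarce, so estimates of failure probabilities depend on a prior distribution. An expert can supply only finitely many numbers about this distribution, such as moments or probabilities of intervals. Golodnikov, Knopov, Pardalos and Uryasev [7] proposed to report the smallest and largest Bayes estimates compatible with such linear constraints, and developed algorithms for computing them. In their binomial examples, two moments leave a wide range.

Robust Bayes analysis is surveyed in [3], and general moment constraints are studied in [4]. For the binomial model with as many known moments as trials, see [14] and the recent paper [10]. Owhadi, Scovel and Sullivan [12] showed that, in nonparametric models, finitely many constraints can leave posterior values completely undetermined. These bounds are computed for a given system of constraints.

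Three questions remain: (1) how many constraints make the bounds narrow for every prior and every observation; (2) which constraints achieve this; and (3) whether moments are a good choice.

This paper answers them for one-parameter exponential families with bounded parameter and data ranges. The main result, Theorem 1, gives the exact limiting value of the optimization over all systems of constraints for the marginal likelihood. Theorem 2 shows that the number of constraints needed to confine the Bayes estimate of a nonconstant analytic function to a range $\varepsilon$ is

$$
(1+o(1))\,\frac1\pi\sqrt{2A\log(1/\varepsilon)},
$$

as $\varepsilon\to0$ with $\log(1/\varepsilon)=o(A)$. Theorem 3 concerns probability intervals. Theorem 4 gives the threshold for moments in binomial sampling. Theorems 5 and 6 treat other regular models and several parameters.

The approximation device, a lattice sum of Gaussians, is familiar in numerical analysis [6, 11]. The lower bound uses the idea behind Bauer's scaling-invariant condition numbers [1] and known properties of Gaussian Toeplitz matrices [2, 5]. The main new point is that the two bounds meet exactly in the limit.

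## 2 Sensitivity in binomial sampling

Let $X$ be the number of failures in $n=220$ trials with failure probability $p$. One prior puts masses $1/4,3/4$ at $0.02,0.06$. Another puts masses $3/4,1/4$ at $0.04,0.08$. Their means and variances agree. If $X=0$, their marginal likelihoods differ by a factor of about 31, and their Bayes estimates are about $0.02$ and $0.04$.

To see what better information might look like, imagine a second sample $X'$ with the same $n$ and $p$. For an integer $r$,

$$
P_p(X=x)\,P_p(X'\equiv -x \bmod r)=\sum_{y\equiv0 \bmod r}P(X=x\mid X+X'=y)\,P_p(X+X'=y).
$$

The conditional probabilities do not depend on $p$. If $r$ is small compared with $\sqrt{np(1-p)}$, the second factor on the left is nearly $1/r$. So about $2n/r$ predictive probabilities for a doubled sample determine every marginal likelihood with small *relative* error. Section 4 develops an optimal version of this construction.

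## 3 Problem statement

The likelihood of the sufficient statistic $x$, up to a factor depending only on $x$, is

$$
L_x(\theta)=\exp(\theta x-n\psi(\theta)),\qquad a\le\theta\le b,
$$

with $\psi$ continuous. The data set $\mathcal X$ is either an interval $[x_0,x_0+N]$ or a set of integers $\{x_0,\dots,x_0+N\}$. The interval $[a,b]$ is fixed, and

$$
A=(b-a)N,\qquad \Lambda=\sqrt A .
$$

For binomial sampling, $\theta=\log(p/(1-p))$ and $N=n$.

A system of $m$ constraints consists of bounded Borel functions $f_1,\dots,f_m$. Let $V=\operatorname{span}(1,f_1,\dots,f_m)$. For a prior $G$ on $[a,b]$, let $K_V(G)$ be the set of priors $H$ with $\int f\,dH=\int f\,dG$ for all $f\in V$. A class defined by inequalities for these integrals contains $K_V(G)$ whenever it contains $G$, so our lower bounds apply to inequality constraints too.

For a continuous real function $h$, the marginal likelihood and the Bayes estimate are

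$$
e_H(x)=\int L_x\,dH,\qquad \hat h_H(x)=\frac{\int hL_x\,dH}{e_H(x)}.
$$

Define

$$
\rho(V;G,x)=\sup_{H,H'\in K_V(G)}\frac{e_H(x)}{e_{H'}(x)},\qquad
D(V;G,x)=\sup_{H,H'\in K_V(G)}|\hat h_H(x)-\hat h_{H'}(x)|.
$$

The first quantity is the factor by which a Bayes factor against a fixed alternative remains undetermined. The second is the length $c^*-c_*$ of the range considered in [7]. Let $\rho(V)$ and $D(V)$ be their suprema over all $G$ and all $x\in\mathcal X$. The problem is to find

$$
\rho_m=\inf_V\rho(V),\qquad D_m=\inf_V D(V).
$$

The answer involves the sums

$$
S_0(\tau)=\sum_{j\text{ even}}e^{-\tau j^2/2},\qquad
S_1(\tau)=\sum_{j\text{ odd}}e^{-\tau j^2/2},\qquad
R(\tau)=\frac{S_0(\tau)}{S_1(\tau)},
$$

where $j\in\mathbb Z$. Write $\tau=\beta^2$, $q=e^{-\pi^2/(2\tau)}$ and $w_0=\sqrt{2\pi}/(2\beta)$. Poisson summation gives, for complex $v$,

$$
W_\infty(v):=\sum_{j\in\mathbb Z}e^{-(v-2\beta j)^2/2}=w_0\sum_{l\in\mathbb Z}q^{l^2}e^{i\pi lv/\beta}. \tag{1}
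$$

For $0<s<1$, Jacobi's product formula is

$$
\sum_l s^{l^2}e^{ilt}=\prod_{j\ge1}(1-s^{2j})(1+2s^{2j-1}\cos t+s^{4j-2}).
$$

For real $t$ this is positive, largest at $t=0$ and smallest at $t=\pi$. Hence, for real $v$ and $t$,

$$
S_1\le W_\infty(v)\le S_0,\qquad 0<S_0-S_1\le\sum_j e^{-\tau j^2/2}e^{ijt}\le S_0+S_1. \tag{2}
$$

From (1), pairing $j$ with $-j$, we also obtain

$$
\frac{R-1}{R+1}=\frac{\sum_jq^{(2j+1)^2}}{\sum_jq^{4j^2}}\ge q. \tag{3}
$$

The function $R$ is continuous, and $R(\tau)\to\infty$ as $\tau\to\infty$.

## 4 Optimal constraints for the marginal likelihood

We first record a property of Gaussian Toeplitz matrices. Its ingredients are known [2, 5], and a proof is included for completeness.

**Lemma 1.** For a square matrix $B=(e^{-\tau(i-j)^2/2})$ of any finite order and any vector $y$,

$$
\|By\|_\infty\ge(S_0-S_1)\|y\|_\infty,\qquad \|By\|_1\ge(S_0-S_1)\|y\|_1 .
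$$

**Proof.** By (2), all eigenvalues of $B$ are at least $S_0-S_1$. Up to positive row and column factors, $B$ is the generalized Vandermonde matrix $(e^{\tau ij})$, whose minors are positive. Thus $C=B^{-1}$ has the sign pattern $(-1)^{i+j}$.

Delete the first or last index $e$. The inverse of the remaining matrix has entries $C_{ij}-C_{ie}C_{ej}/C_{ee}$. Both this entry and the subtracted term have sign $(-1)^{i+j}$. So deletion decreases the moduli of the entries of the inverse.

Let $B$ have order $r$, and let $S$ be the largest absolute row sum of $B^{-1}$. The matrix $B'$ of order $r'>r$ contains $r'-r+1$ consecutive principal copies of $B$. At least that many rows of $B'^{-1}$ therefore have absolute sum at least $S$. With $z_j=(-1)^j$,

$$
(r'-r+1)S\le z^{\mathsf T}B'^{-1}z\le \frac{r'}{S_0-S_1}.
$$

Letting $r'\to\infty$ proves the first inequality. The second follows because $B$ is symmetric. $\diamond$

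**Construction.** Choose positive integers $M,k$, and put

$$
\beta=\frac{\Lambda}{M},\qquad u=\Lambda\frac{\theta-a}{b-a},\qquad \xi=\Lambda\frac{x-x_0}{N}.
$$

Use the $M+2k+1$ functions

$$
f_j(\theta)=L_{x_0}(\theta)\,e^{-(u-2\beta j)^2/2},\qquad -k\le j\le M+k. \tag{4}
$$

**Theorem 1.** Let $\sigma=N/(m+1)$ for interval data. For integer data, assume $m<N$ and let $\sigma=\lfloor N/(m+1)\rfloor$. Then:

1. There is a prior $G_0$ such that every system of $m$ constraints satisfies
$$
\sup_x\rho(V;G_0,x)\ge R(\tau_-),\qquad \tau_-=\frac{(b-a)\sigma}{m+1}.
$$

2. If $m=M+2k+1$ and $\tau=A/M^2$, the system (4) satisfies
$$
\rho(V)\le\frac{S_0(\tau)}{S_1(\tau)-2\sum_{j>k}e^{-2\tau j^2}},
$$
provided the denominator is positive.

3. If $N\to\infty$ and $m/\sqrt A\to c\in(0,\infty)$, then
$$
\lim\rho_m=R(c^{-2})=\frac{\sum_{l\in\mathbb Z}e^{-\pi^2c^2l^2/2}}{\sum_{l\in\mathbb Z}(-1)^le^{-\pi^2c^2l^2/2}}. \tag{5}
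$$

**Proof.** For $0\le i,j\le m+1$, put $x_i=x_0+i\sigma$ and $\theta_j=a+j(b-a)/(m+1)$. Then

$$
L_{x_i}(\theta_j)=r_is_jB_{ij}
$$

with positive $r_i,s_j$, where $B$ is the matrix of Lemma 1 for $\tau_-$. Let $G_0$ have masses $g_j$ at $\theta_j$ proportional to $1/s_j$.

Since $\dim V\le m+1$, there is $y\in\mathbb R^{m+2}$ with $\|y\|_\infty=1$ and $\sum_j y_jg_jf(\theta_j)=0$ for all $f\in V$. The priors $H_\pm$ with masses $(1\pm y_j)g_j$ belong to $K_V(G_0)$. Up to a common factor, their marginal likelihoods at $x_i$ are

$$
(B\mathbf 1)_i\pm(By)_i .
$$

We have $(B\mathbf 1)_i\le S_0+S_1$, and Lemma 1 gives an $i$ with $|(By)_i|\ge S_0-S_1$. For this $i$, the larger marginal likelihood is at least $S_0/S_1$ times the smaller. This proves part 1.

Next, $L_x(\theta)=e^{a(x-x_0)}L_{x_0}(\theta)e^{u\xi}$, and for any complex $\xi$,

$$
e^{u\xi}\,e^{-(u+\xi-2\beta j)^2/2}=e^{-(u-2\beta j)^2/2}\,e^{2\beta j\xi-\xi^2/2}. \tag{6}
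$$

Let $W$ be the sum in (1) restricted to $-k\le j\le M+k$. By (6), the function $L_x(\theta)W(u+\xi)$ belongs to $V$. Since $0\le u+\xi\le2\beta M$, inequality (2) gives

$$
S_1-2\sum_{j>k}e^{-2\tau j^2}\le W(u+\xi)\le S_0. \tag{7}
$$

Two priors in the same class give the same integral to $L_xW$. This proves part 2.

For part 3, take $k=\lfloor\sqrt m\rfloor$ and $M=m-2k-1$. Both $\tau$ and $\tau_-$ tend to $c^{-2}$, so the bounds have the same limit. The second expression in (5) comes from (1). $\diamond$

**Remark.** The prior $G_0$ does not depend on $V$. So the limit (5) cannot be improved by choosing each question after hearing the earlier answers, or even by choosing the questions with knowledge of the true prior.

## 5 Optimal constraints for Bayes estimates and probability intervals

Write $\operatorname{osc}h=\max h-\min h$.

**Lemma 2.**

1. Every system satisfies
$$
D(V)\ge\frac{\operatorname{osc}h}{2}\cdot\frac{\sqrt{\rho(V)}-1}{\sqrt{\rho(V)}+1}.
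$$

2. If $v_0,v_1\in V$ satisfy $|L_x-v_0|\le\eta L_x$ and $|hL_x-v_1|\le\eta L_x$, then $D(V;G,x)\le2\eta(1+\max|h|)$ for every $G$.

**Proof.** Let $H_\pm$ lie in one class. Let $e_\pm$ and $\alpha_\pm$ be their marginal likelihoods and Bayes estimates at $x$, with $\rho=e_+/e_-\ge1$. Fix $\theta'$, and choose $w\in(0,1)$ with $wL_x(\theta')=(1-w)\sqrt{e_+e_-}$. The priors $(1-w)H_\pm+w\delta_{\theta'}$ again lie in one class. Their Bayes estimates differ by

$$
\alpha_+t_+-\alpha_-t_--h(\theta')(t_+-t_-),\qquad t_+=1-t_-=\frac{\sqrt\rho}{\sqrt\rho+1}. \tag{8}
$$

Choose $\theta'$ first to maximize and then to minimize $h$. Subtracting the two values of (8) gives $(t_+-t_-)\operatorname{osc}h\le2D(V)$, which proves part 1.

For part 2, let $H,H'$ lie in one class with $e_H\ge e_{H'}$, and put $\alpha=\hat h_{H'}(x)$. Then

$$
e_H\,(\hat h_H-\alpha)=\int\big[(hL_x-v_1)-\alpha(L_x-v_0)\big]\,d(H-H').
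$$

The right side has modulus at most $2\eta(1+\max|h|)e_H$. $\diamond$

**Theorem 2.** Assume that $h$ is continuous and nonconstant on $[a,b]$. Then:

1. If $N\to\infty$ and $m=o(\sqrt A)$, then $D_m\to\operatorname{osc}h$.

2. If $h$ is analytic in a neighborhood of $[a,b]$, there are constants $c_0,C>0$, depending only on $h,a,b$, such that for $1\le m\le c_0A$,
$$
\left|\log D_m+\frac{\pi^2m^2}{2A}\right|\le C\left(1+\frac{m^3}{A^2}\right). \tag{9}
$$

The analytic case includes the binomial probability and the Poisson rate. Since $D_m$ is nonincreasing in $m$, (9) gives the count stated in the Introduction.

**Proof.** For part 1, choose a fixed subinterval on which $h\le\min h+\eta$. Apply part 1 of Theorem 1 to that subinterval. For any $V$, it gives priors $H_\pm$ supported there whose ratio $\rho$ tends to infinity, uniformly in $V$. Use (8) with $\theta'$ maximizing $h$. This gives $\liminf D_m\ge\operatorname{osc}h-\eta$.

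For the lower bound in part 2, note that

$$
\frac{\sqrt R-1}{\sqrt R+1}\ge\frac12\,\frac{R-1}{R+1}.
$$

Theorem 1, Lemma 2 and (3) therefore give

$$
D_m\ge\frac{\operatorname{osc}h}{4}\,e^{-\pi^2/(2\tau_-)}.
$$

For small $c_0$ we have $1/\tau_-\le(m+1)^2A^{-1}(1+2(m+1)/N)$. This is the lower bound in (9).

The upper bound is trivial if $m\le\sqrt A$. Otherwise use (4) with

$$
k=\lceil5m^2/A\rceil,\qquad M=m-2k-1,\qquad T=\pi/\beta,\qquad q=e^{-T^2/2}.
$$

For small $c_0$ we have $M\ge m/2$, $T\ge1$ and $2\beta k\ge3T$. Moreover,

$$
\frac{T^2}{2}\ge\frac{\pi^2m^2}{2A}-13\pi^2\frac{m^3}{A^2}.
$$

It remains to prove $D(V)\le Cq$.

Let $0\le v\le2\Lambda$, and let $\zeta$ be complex with $|\zeta|\le T$. By (1),

$$
|W_\infty(v+\zeta)/w_0-1|\le2qe^{T|\zeta|}\sum_{l\ge1}e^{-(l-1)^2T^2/2}.
$$

The terms omitted from $W$ have total modulus at most

$$
2\sum_{j\ge1}e^{T^2/2-(2T+2\beta j)^2/2}\le2q^3\sum_{j\ge1}e^{-4\pi j}.
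$$

Since $w_0=T/\sqrt{2\pi}$, it follows that

$$
|W(v+\zeta)/w_0-1|\le Cqe^{T|\zeta|}. \tag{10}
$$

We now write $h$ as a mixture of exponentials. Choose $\delta>0$ so that $h$ is analytic on the closed rectangle $[a-2\delta,b+2\delta]+i[-2\delta,2\delta]$. Let $\nu$ be the outward unit normal at a boundary point $z$. For $\theta\in[a,b]$ we have $\operatorname{Re}\bar\nu(z-\theta)\ge2\delta$, so Cauchy's formula gives

$$
h(\theta)=\frac1{2\pi i}\oint\int_0^\infty \bar\nu\,h(z)\,e^{-s\bar\nu(z-\theta)}\,ds\,dz. \tag{11}
$$

Each exponential has modulus at most $e^{-2\delta s}$. As a function of $\theta$, it is a constant times $e^{u\zeta}$, where $\zeta=s\bar\nu(b-a)/\Lambda$.

Restrict (11) to $|\zeta|\le T$ and multiply the integrand by $L_x(\theta)W(u+\xi+\zeta)/w_0$. By (6), the real part $v_1$ of the result belongs to $V$. For small $c_0$ we have $T(b-a)/\Lambda\le\delta$, and so $T|\zeta|\le\delta s$. By (10),

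$$
\frac{|hL_x-v_1|}{L_x}\le Cq\int_0^\infty e^{-\delta s}ds+C\int_{T^2/\delta}^\infty e^{-2\delta s}ds\le C'q .
$$

The same argument with $h=1$ gives $v_0$. Part 2 of Lemma 2 completes the proof. $\diamond$

The same constraints control the robust probability intervals of [7].

**Theorem 3.** Assume that

1. $N\to\infty$ and $m/\sqrt A\to c\in(0,\infty)$.
2. $V$ is the system (4) with $k=\lfloor\sqrt m\rfloor$.
3. $\rho>R(c^{-2})$ and $\gamma\in(0,1)$ are fixed.

Then there is $r$ with the following property, for all large $N$ and all $G,x$. If $[\omega_1,\omega_2]$ leaves posterior probability at most $\gamma/(4\rho^2)$ on each side under $G$, then

$$
[\omega_1-r/\sqrt A,\ \omega_2+r/\sqrt A]
$$

leaves at most $\gamma/2$ on each side under every $H\in K_V(G)$.

**Proof.** For $-k\le j\le M+k$, define a joint law of $(\theta,J)$ by

$$
P_H(d\theta,j)\propto e^{-(u+\xi-2\beta j)^2/2}L_x(\theta)\,H(d\theta).
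$$

By (6), the law of $Y=2\beta J-\xi$ is the same for all $H\in K_V(G)$. By (7), for large $N$ the density of the $\theta$-marginal with respect to the posterior lies in $[1/\rho,\rho]$.

Given $\theta$, the variable $Y-u$ has uniformly Gaussian tails. Choose $r'$ so that $P_H(|Y-u|>r')\le\gamma/(8\rho)$ for all $H$. Comparing through $Y$, for every $t$,

$$
P_H(u>t+2r')\le P_G(u>t)+\frac{\gamma}{4\rho}.
$$

Passing back to posteriors gives the bound $\gamma/2$ on the right side, with $r=2r'(b-a)$. The left side is treated in the same way. $\diamond$

## 6 Bayes estimates under fixed moments

Consider binomial sampling with $p\in[p_0,p_1]\subset(0,1)$ and $h=p$. Let $V_m$ consist of the polynomials in $p$ of degree at most $m$. Put

$$
\alpha_*=1-\min\left\{\sqrt{\frac{p_0}{p_1}},\ \sqrt{\frac{1-p_1}{1-p_0}}\right\}.
$$

Thresholds of this kind are familiar in polynomial approximation with varying weights [13]. The following proof is direct.

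**Theorem 4.** Assume that $n\to\infty$ and $m/n\to\alpha\ne\alpha_*$. Then there is $c>0$ such that, for large $n$:

1. If $\alpha<\alpha_*$, then $\rho(V_m)\ge e^{cn}$ and $D(V_m)\ge(p_1-p_0)/2-o(1)$.
2. If $\alpha>\alpha_*$, then $\rho(V_m)\le1+e^{-cn}$ and $D(V_m)\le e^{-cn}$.

**Proof.** Substitute

$$
p=\frac{p_0+p_1}{2}+\frac{p_1-p_0}{4}(\zeta+\zeta^{-1}),
$$

and write $g^*(\zeta)=g(1/\zeta)$. Up to a positive constant, $L_x=gg^*$, where

$$
g(\zeta)=(1+r\zeta)^x(1-r'\zeta)^{n-x},
$$

$$
r=\frac{\sqrt{p_1}-\sqrt{p_0}}{\sqrt{p_1}+\sqrt{p_0}},\qquad
r'=\frac{\sqrt{1-p_0}-\sqrt{1-p_1}}{\sqrt{1-p_0}+\sqrt{1-p_1}}.
$$

The polynomial $g$ has no zero in the closed unit disc. Put $F=\zeta^mg^*/g$. Then $|F|=1$ on the unit circle, and there

$$
\partial_y\log|F(e^{-y}\zeta)|\Big|_{y=0}=-m+2\operatorname{Re}\frac{\zeta g'(\zeta)}{g(\zeta)}. \tag{12}
$$

The maximum of the last term over $x$ and $|\zeta|=1$ is

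$$
n\max\left\{\frac{2r}{1+r},\frac{2r'}{1+r'}\right\}=n\alpha_*.
$$

*Case 1: $\alpha<\alpha_*$.* By symmetry, assume that this maximum occurs at $x=n$, $\zeta=1$. Suppose that $P\in V_m$ satisfies $L_x<P<\rho L_x$ on $[p_0,p_1]$. By the maximum principle, $|\zeta^mP/g^2|\le\rho$ in the disc. Thus $|P/L_x|\le\rho/|F|$ inside the disc near $\zeta=1$.

Regard $f=P/L_x$ as a function of $\varphi=s+iy$, where $\zeta=e^{i\varphi}$. By (12) and reflection, there are constants $c_1>0$ and $0<\delta\le c_1/2$ such that

$$
|f(\varphi)|\le\rho e^{-c_1n|y|}\qquad (|s|,|y|\le\delta).
$$

On the boundary of this square, $|f(\varphi)e^{-n\varphi^2}|\le\rho e^{-n\delta^2}$. Since $f(0)>1$, we get $\rho>e^{n\delta^2}$.

For $\rho=e^{n\delta^2}$, therefore, $V_m$ misses the open convex set of continuous functions lying strictly between $L_x$ and $\rho L_x$. Separation gives a nonzero signed measure $\mu$ that annihilates $V_m$ and satisfies

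$$
\int L_x\,d\mu_+\ge\rho\int L_x\,d\mu_- .
$$

The parts $\mu_\pm$ have equal mass. After normalization they are priors with the same $m$ moments. This bounds $\rho(V_m)$, and Lemma 2 bounds $D(V_m)$.

*Case 2: $\alpha>\alpha_*$.* By (12), $|F|\le e^{-c_1n}$ on a fixed circle $|\zeta|=1-\delta$, uniformly in $x$. Let $\Pi$ take the principal part at zero of a function whose only pole in the closed disc is at zero. By Cauchy's estimates,

$$
\max_{|\zeta|=1}|\Pi f|\le\delta^{-1}\max_{|\zeta|=1-\delta}|f|.
$$

Consider the map $S\mapsto\Pi(F-F^2S^*)$ on the real span of $\zeta^{-1},\dots,\zeta^{-2n}$, with the maximum norm on the unit circle. Since $S^*$ is a polynomial, the maximum principle shows that this map is a contraction for large $n$. Its fixed point satisfies $\|S\|\le Ce^{-c_1n}$. Put

$$
P=gg^*-\zeta^{-m}g^2S-\zeta^m(g^*)^2S^* .
$$

This is a real Laurent polynomial with $P=P^*$. The function $\zeta^mP/g^2=F-S-F^2S^*$ has no pole at zero. Hence $P\in V_m$, and $|P/L_x-1|\le2\|S\|$ on $[p_0,p_1]$. This bounds $\rho(V_m)$.

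The function $pL_x$ is a likelihood for $n+1$ trials, so it has the same kind of approximation. Lemma 2 now bounds $D(V_m)$. $\diamond$

## 7 Regular models and typical data

If data of small probability may be ignored, the limit (5) holds beyond exponential families. The number $\sqrt A$ is replaced by the length of the parameter interval in the Fisher metric.

In this section, $L(\theta)>0$ is the likelihood of $n$ observations, and the Fisher information $I$ is continuous and positive on $[a,b]$. Put

$$
u(\theta)=\sqrt n\int_a^\theta\sqrt{I(s)}\,ds,\qquad \Lambda=u(b).
$$

For a true value $\theta_0$, write $u_0=u(\theta_0)$ and $t=u(\theta)-u_0$. Let $P_G$ be the joint law of $\theta_0\sim G$ and the data $X$. Outer probabilities are used if necessary.

**Theorem 5.** Assume that there are random variables $\Delta$, possibly depending on $\theta_0$, such that

1. The distribution function of $\Delta$ converges to the standard normal one, uniformly in $\theta_0$.
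2. Uniformly in $\theta_0$, the following variable tends to zero in probability:
$$
\eta_n=\sup_\theta(1+t^2)\left|\frac{L(\theta)}{L(\theta_0)}-e^{t\Delta-t^2/2}\right|.
$$
3. $m/\Lambda\to c\in(0,\infty)$.

Then there are systems of $m$ constraints such that, for every $\rho>R(c^{-2})$,

$$
\sup_GP_G\{\rho(V;G,X)>\rho\}\to0.
$$

For every $\rho<R(c^{-2})$,

$$
\liminf_{n\to\infty}\ \inf_V\sup_GP_G\{\rho(V;G,X)>\rho\}>0.
$$

Conditions 1 and 2 express uniform local asymptotic normality with a tail bound; compare [9]. For example, they hold for independent observations from an exponential family when $[a,b]$ lies in the interior of the natural parameter space. There $\Delta$ is the standardized score, Taylor expansion handles bounded $t$, and the log likelihood ratio is at most $C|t\Delta|-t^2/C$.

**Proof.** Regard priors as measures in the variable $u$, and define

$$
Q_G(u_0)=\frac{\int(1+t^2)^{-1}dG}{G([u_0-1,u_0+1])}.
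$$

If $G_i$ are the masses of consecutive unit intervals, then

$$
\int Q_G\,dG\le C\sum_{i:G_i>0}\sum_j\frac{G_j}{1+(i-j)^2}\le C_0, \tag{13}
$$

with $C_0$ absolute. Also, for every real $d$,

$$
\int\frac{dG}{1+t^2}\le Q_G(u_0)\,e^{|d|+1/2}\int e^{td-t^2/2}\,dG. \tag{14}
$$

*Upper bound.* Let $k=\lfloor\sqrt m\rfloor$, $M=m-2k-1$ and $\beta=\Lambda/M$. Use the functions

$$
g_j(u)=e^{-(u-\beta j)^2},\qquad -k\le j\le M+k.
$$

With $Z=u_0+\Delta$,

$$
e^{t\Delta-t^2/2}\,W(u+Z)=e^{\Delta^2/2}\sum_je^{-(Z-\beta j)^2}g_j(u)\in V .
$$

On the event $|\Delta|\le\beta k$, whose probability tends to one, $S_1-o(1)\le W(u+Z)\le S_0$. So the integrals $\int e^{t\Delta-t^2/2}dH$, for $H\in K_V(G)$, differ by a factor at most $R(c^{-2})+o(1)$.

The function $\sum_jg_j(u)/(1+(\beta j-u_0)^2)$ belongs to $V$. On $[0,\Lambda]$ it lies between two fixed positive multiples of $(1+t^2)^{-1}$. Hence, for all $H\in K_V(G)$,

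$$
\int\left|\frac{L(\theta)}{L(\theta_0)}-e^{t\Delta-t^2/2}\right|dH\le C\eta_n\int\frac{dG}{1+t^2}.
$$

By (13) and (14), this error is negligible in probability relative to the preceding integrals, uniformly in $G$. The first assertion follows.

*Lower bound.* Put $\beta=\Lambda/(m+1)$, and consider the points $\beta j$, $0\le j\le m+1$. Choose a signed measure $\mu$ on them that annihilates $V$, with masses $y_j$ and $\|y\|_1=1$. Take $G=|\mu|$. Then $G\pm\mu\in K_V(G)$.

Use Lemma 1 with $\tau=\beta^2$, put $\kappa=(S_0-S_1)/(S_0+S_1)$, and fix a small $\eta>0$. Let $\mathcal I$ be the set of indices with

$$
|(By)_i|\ge(\kappa-\eta)(B|y|)_i.
$$

Since $\|By\|_1\ge S_0-S_1$ and $\|B|y|\|_1\le S_0+S_1$,

$$
\sum_{i\in\mathcal I}(B|y|)_i\ge\eta(S_0+S_1).
$$

Choose a fixed $r$ with $\sum_{|\beta l|>r}e^{-\beta^2l^2/2}\le\eta/2$. Then the points within distance $r$ of $\beta\mathcal I$ have $G$-mass at least $\eta/2$. By (13), those among them with $Q_G\le4C_0/\eta$ have mass at least $\eta/4$.

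Let $u_0$ be such a point, and choose $i\in\mathcal I$ with $d=\beta i-u_0\in[-r,r]$. For any fixed $s\in(0,1)$, the event $\{|\Delta-d|\le s,\ \eta_n\le s\}$ has probability bounded away from zero for large $n$. On this event,

$$
\left|\frac{L(\theta)}{L(\theta_0)}-e^{td-t^2/2}\right|\le\frac{C(r)s}{1+t^2}.
$$

On the support of $G$, the function $e^{td-t^2/2}$ is proportional to row $i$ of $B$. By (14), a sufficiently small fixed $s$ gives

$$
\left|\int L\,d\mu\right|\ge(\kappa-2\eta)\int L\,dG .
$$

Thus $\rho(V;G,X)\ge(1+\kappa-2\eta)/(1-\kappa+2\eta)$ with probability bounded below independently of $V$. Since $(1+\kappa)/(1-\kappa)\to R(c^{-2})$, the second assertion follows. $\diamond$

## 8 Several parameters

Consider $d$ conditionally independent samples of the type in Section 3, with constants $A_1,\dots,A_d$. The joint prior is arbitrary on the fixed parameter box. Let $m(\varepsilon)$ be the least number of constraints giving $\rho(V)\le1+\varepsilon$.

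Let $\omega_d$ be the volume of the unit ball, and let $\delta_d$ be the greatest density of a lattice sphere packing in $\mathbb R^d$. Put

$$
\kappa_d(\varepsilon)=\omega_d\left(\frac{\log(1/\varepsilon)}{2\pi^2}\right)^{d/2}.
$$

**Theorem 6.** Assume that $d$ and $\varepsilon\in(0,1)$ are fixed and all $A_i\to\infty$. Then

$$
\kappa_d(\varepsilon)\le\liminf\frac{m(\varepsilon)}{\sqrt{A_1\cdots A_d}}\le\limsup\frac{m(\varepsilon)}{\sqrt{A_1\cdots A_d}}\le(1+o(1))\frac{\kappa_d(\varepsilon)}{\delta_d},
$$

where $o(1)$ tends to zero as $\varepsilon\to0$.

**Proof.** For the lower bound, put $T=\sqrt{2\log(1/\varepsilon)}$ and fix $\beta<\pi/T$. In coordinate $i$, choose arithmetic progressions of data and parameter values with $(1+o(1))\sqrt{A_i}/\beta$ terms and with product of steps $\beta^2$. After positive row and column scaling, the likelihood matrix $\mathbf B$ is a tensor product of the matrices in Lemma 1.

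Poisson summation and pairing of opposite terms give

$$
\sum_je^{-\beta^2j^2/2}e^{ij\beta\omega}\ge e^{-\omega^2/2}(S_0+S_1).
$$

By Szegő's theorem [8], the eigenvalues of each factor are asymptotically distributed as the left side, with $\omega$ uniform on $[-\pi/\beta,\pi/\beta]$. Therefore at least

$$
(1-o(1))\,\omega_d(T/2\pi)^d\sqrt{A_1\cdots A_d}
$$

eigenvalues of $\mathbf B$ exceed $\varepsilon(S_0+S_1)^d$.

If their number exceeds $m+1$, their eigenvectors span a nonzero $y$ which, after undoing the column scaling, gives a signed measure annihilating $V$. We have $\|\mathbf By\|_2>\varepsilon\|\mathbf B|y|\|_2$. At some observation, the positive and negative parts of this measure thus give a ratio exceeding $(1+\varepsilon)/(1-\varepsilon)$. This proves the lower bound.

For the upper bound, choose a lattice $\Gamma$ such that $2\pi\Gamma^*$ is a densest packing lattice with minimal distance $T\ge1$. Here $\Gamma^*$ is the dual lattice. By Poisson summation, $\sum_{z\in\Gamma}e^{-|v-z|^2/2}$ is constant up to relative error $C_de^{-T^2/2}$. Choose $T$ to make this error $\varepsilon/4$.

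In (4) and (6), replace the centers $2\beta j$ by the points of $\Gamma$ in a slowly widening neighborhood of $\prod_i[0,2\sqrt{A_i}]$. The proof of Theorem 1 gives $\rho(V)\le1+\varepsilon$ for large $A_i$. The number of constraints is asymptotic to

$$
\frac{2^d\sqrt{A_1\cdots A_d}}{\operatorname{covol}\Gamma}=\frac{\omega_d}{\delta_d}\left(\frac{T}{2\pi}\right)^d\sqrt{A_1\cdots A_d}.
$$

Since $T^2\sim2\log(1/\varepsilon)$ as $\varepsilon\to0$, the upper bound follows. $\diamond$

**Remark.** For $d\ge2$, these bounds do not determine the exact constant. For $d=2$, their ratio tends to $2\sqrt3/\pi\approx1.10$.

## 9 Numerical illustration

Table 1 lists the limit (5). Most of the transition occurs between $\sqrt A/2$ and $\sqrt A$ constraints.

Table 1: Smallest limiting worst-case ratio of marginal likelihoods.

| $m/\sqrt A$ | 0.25 | 0.5 | 0.75 | 1 | 1.25 | 1.5 |
|---|---|---|---|---|---|---|
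| $\lim\rho_m$ | 1490 | 3.70 | 1.285 | 1.029 | 1.0018 | 1.00006 |

For a finite example, take $n=220$ and $0.001\le p\le0.1$, so that $A=220\log111\approx1036$. With $M=48$ and $k=3$, part 2 of Theorem 1 gives 55 constraints with $\rho(V)<1.0001$, for every prior on this interval and every number of failures. Part 1 shows that no system of 43 constraints achieves this accuracy. On the same interval, Theorem 4 places the asymptotic threshold for power moments at $0.9n$.
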